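# How weak is the compliers-defiers condition? A sharp threshold for outcomes with many values

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary instrument and a binary treatment, the compliers-defiers condition gives IV a causal interpretation despite the presence of defiers. One argument for it is that, with a binary outcome, most DGPs compatible with the data often satisfy it. This paper determines how far that argument extends to outcomes with $K$ values as $K$ grows, DGPs being counted by volume. Suppose the observed cell probabilities are all of order $1/K$. If the testable inequalities of the LATE model hold with a factor of three to spare, the share of DGPs satisfying compliers-defiers tends to one. With any smaller factor, it can be exponentially small in $K^2$. Without the restriction on cell probabilities, a factor of three still yields an approximate version of the condition, but no factor guarantees that the share tends to one. Finally, take any atomless outcome that satisfies the testable inequalities and depends on the instrument. If noncompliance is two-sided and the first stage lies in $(0,(\sqrt5-1)/6)$, the share tends to zero under one sequence of codings of the outcome and to one under another.

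## 1 Introduction

The usual causal reading of an instrumental variable (IV) estimate, due to Imbens & Angrist (1994) and Angrist et al. (1996), rules out defiers. De Chaisemartin (2013) shows that defiers are harmless if some group of compliers matches them in size and in the marginal distributions of both potential outcomes. Under this compliers-defiers (CD) condition, IV identifies treatment effects for the other compliers.

CD cannot be consistently tested. To assess its strength, de Chaisemartin (2013) computes the share of the data generating processes (DGPs) compatible with the data that satisfy it. This is the posterior probability of CD for an agnostic decision maker with a uniform prior. With a binary outcome, he finds 94% in Angrist & Evans (1998), and 81% on average over random data satisfying the testable inequalities of the model. He leaves the analysis of larger supports open.

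Those figures suggest that once the testable inequalities hold, CD asks for little more. This paper establishes how far that conclusion extends when the outcome has many values.

The testable inequalities require each event $\{Y=y,D=d\}$ to be at least as likely under $Z=d$ as under $Z=1-d$. My main result concerns outcomes whose $K$ values have comparable probabilities. If each such event is at least *three times* as likely, the share of DGPs violating CD is exponentially small in $K$. Three cannot be improved: for any smaller factor, I construct data for which almost every compatible DGP violates CD, by an amount that does not vanish. When probabilities are not comparable, the factor three still makes violations asymptotically small, but no factor makes them rare.

A factor of three requires a first stage of at least one half, so I also study what happens below the threshold. I give an explicit condition on binary data under which attaching irrelevant labels to the outcome drives the share to zero. For an open set of data, the decision maker even becomes certain that the Wald ratio has the wrong sign for the subjects who respond to the instrument. For continuous outcomes with a first stage below 0.206, and under mild further conditions, the share can be sent to zero or to one by the choice of coding.

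De Chaisemartin (2017) weakens CD to a condition on average effects and gives sufficient conditions for it. My examples with labels violate that weaker condition too. Other treatments of defiers include Small et al. (2017), Noack (2021), and Dahl et al. (2023). It is well known that priors matter in partially identified models; see Richardson et al. (2011) and Moon & Schorfheide (2012). Walley (1996) stresses that uniform priors depend on how categories are defined. To my knowledge, the only earlier results on the share of DGPs satisfying CD are the simulations described above.

The proofs relate to work on random tables with given margins. Barvinok (2010), Barvinok & Hartigan (2010), Chatterjee et al. (2010), and Lyu & Mukherjee (2024) compare such tables to tables with independent entries. I borrow that idea, along with Barvinok's "cloning" of rows and columns and his use of the Brunn-Minkowski inequality (Barvinok, 2009). The effect of a few heavy rows and columns, which drives my examples, is studied by Dittmer et al. (2020). For general margins, the volume estimates of Barvinok & Rudelson (2024) lose a factor exponential in $K$. This is too much here, because CD depends on individual rows, which have only $K$ entries. Finer results require "tame" margins, which I do not assume. I work instead with the gradient of the log-volume, which gives upper tail bounds with no such loss.

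Section 2 sets up the problem. Section 3 establishes the threshold. Section 4 studies data below it. Section 5 concludes. Proofs are in the appendix.

## 2 Framework and assumptions

The instrument $Z$ and the treatment $D$ are binary. Potential outcomes $Y_0$ and $Y_1$ take values in a set with $K\ge2$ elements. I maintain instrument independence and the exclusion restriction, and I treat the distribution of the data as known.

Let $C_{ij}$ be the probability of being a complier with $(Y_0,Y_1)=(i,j)$. Define $F_{ij}$, $N_{ij}$, and $A_{ij}$ likewise for defiers, never takers, and always takers. A DGP is the vector $J$ of these $4K^2$ numbers. A dot denotes summation over an index. For sets $R$ and $U$, let $C(R,U)=\sum_{i\in R,j\in U}C_{ij}$, and similarly for other matrices.

The data consist of
$$p_d(y)=P(Y=y,D=d\mid Z=d),\qquad q_d(y)=P(Y=y,D=d\mid Z=1-d).$$
The first stage is $\pi=\sum_y(p_d(y)-q_d(y))$, for either $d$. The Wald ratio is $W=(E(Y|Z=1)-E(Y|Z=0))/\pi$. A DGP is compatible with the data if and only if
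$$\begin{aligned}
C_{i\cdot}+N_{i\cdot}&=p_0(i), & F_{i\cdot}+N_{i\cdot}&=q_0(i),\\
C_{\cdot j}+A_{\cdot j}&=p_1(j), & F_{\cdot j}+A_{\cdot j}&=q_1(j).
\end{aligned}\tag{2.1}$$
Let $P_{po}$ and $E_{po}$ refer to the uniform distribution on the polytope of nonnegative solutions of (2.1). This is the posterior of the agnostic decision maker.

CD holds if some matrix $g$ with $0\le g\le C$ has the same row and column sums as $F$. I measure violations by
$$\Delta=\max_{R,U}\,\{F(R,U)-C(R,U)-F(R^c,U^c)\}.\tag{2.2}$$

**Lemma 2.1** *Among matrices $0\le g\le C$ whose row and column sums are at most those of $F$, the largest total mass is $F_{\cdot\cdot}-\Delta$. In particular, CD holds if and only if $\Delta=0$.*

This is an instance of the max-flow min-cut theorem (Ford & Fulkerson, 1956). It shows that $\Delta$ is the mass of defiers left unmatched.

The testable inequalities are $p_d(y)\ge q_d(y)$ (Imbens & Rubin, 1997; Kitagawa, 2015). I strengthen them by a factor $L>1$.

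**Assumption 2.1** (Factor $L$) *For all $d$ and $y$, $p_d(y)\ge Lq_d(y)>0$.*

Whenever $p>q>0$, the polytope contains a strictly positive point: take $F$ small and positive, and complete it using (2.1). Some results also use the following condition, for a constant $M\geq 1$.

**Assumption 2.2** (Comparable cells) *All the $p_d(y)$ and $q_d(y)$ lie in $[1/(MK),M/K]$.*

This holds when an outcome on $[0,1]$ is grouped into $K$ bins of equal width and its four observed densities are bounded away from zero and infinity.

## 3 A sharp threshold for CD

**Theorem 3.1**

1. *For every $M$ there is $\kappa>0$ such that, for all large $K$ and all data satisfying Assumption 2.1 with $L=3$ and Assumption 2.2,*
$$P_{po}(CD)\ge1-e^{-\kappa K}.$$
2. *For every $L\in(1,3)$ there are $M$ and $\kappa>0$ such that, for all large $K$, some data satisfy Assumptions 2.1 and 2.2 and*
$$P_{po}(CD)\le P_{po}(\Delta\le\kappa)\le e^{-\kappa K^2}.$$

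Thus, among data with comparable cells, three is the smallest factor that guarantees a share tending to one.

The intuition for this number is as follows. Under the uniform distribution, the typical sizes of the four types in a cell roughly satisfy $1/C_{ij}+1/F_{ij}=1/N_{ij}+1/A_{ij}$. Moreover, $1/C_{ij}$ is typically at most $K/C_{i\cdot}+K/C_{\cdot j}$. With a factor of three, each row has at least twice as many compliers as never takers, and each column at least twice as many compliers as always takers. Then $1/C_{ij}$ is at most half of $1/N_{ij}+1/A_{ij}$, so that $F_{ij}$ is typically no larger than $C_{ij}$. The proof has to turn this comparison of typical sizes into the $4^K$ exact inequalities in (2.2).

The next theorem shows what survives without Assumption 2.2.

**Theorem 3.2**

1. *For all $K$ and all data satisfying Assumption 2.1 with $L=3$, $E_{po}(\Delta)\le20K^{-1/4}$.*
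2. *For all $L>1$ and $K\ge2$, some data satisfy Assumption 2.1 and $P_{po}(CD)\le1-1/(100(L+1))$.*

By the first point and Theorem 3.1, three is also the exact threshold for $\Delta$ to vanish in probability uniformly over the data. By the second point, no strengthening of Assumption 2.1 can replace Assumption 2.2 in Theorem 3.1.

## 4 What does the decision maker believe below the threshold?

### 4.1 A binary outcome with irrelevant labels

Let $Y$ be binary, with $p>q>0$ and $W<0$. The case $W>0$ follows by considering $1-Y$.

Fix $\varepsilon>0$, and let $K_1=\lceil K/(1+\varepsilon)\rceil$ and $K_0=K-K_1$. Give each subject with $Y=y$ one of $K_y$ labels, uniformly and independently of $(D,Z)$. The labeled outcome has $K$ values, and the decision maker applies her uniform prior to it. Let $\bar J=(\bar C,\bar F,\bar N,\bar A)$ be the implied DGP for the original outcome, obtained by summing $J$ over labels. For instance, $\bar C_{10}$ is the mass of compliers harmed by the treatment.

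Let $(c,f,n,a)$ be the positive solution of
$$c+a=p_1(1),\quad f+n=q_0(1),\quad f+a=q_1(1),\quad \frac1c+\frac1f=\frac1n+\frac1a.\tag{4.1}$$
The first three equations express $c$, $n$, and $a$ in terms of $f$. As $f$ goes from $0$ to $\min(q_0(1),q_1(1))$, the quantity $1/c+1/f-1/n-1/a$ decreases strictly from $+\infty$ to $-\infty$. The solution therefore exists, is unique, and is continuous in the data.

**Theorem 4.1** *Suppose $Y$ is binary, $p>q>0$, and $W<0$.*

1. *Suppose that*
$$\frac1a<\frac1c+\frac1{c+n}.\tag{4.2}$$
*For every small enough $\varepsilon$ there is $\kappa>0$ such that, for all large $K$, with posterior probability at least $1-e^{-\kappa K^2}$,*
$$\Delta\ge\pi|W|-\bar C_{10}>\kappa.$$
2. *Suppose that $2p_0(1)<P(Y=1|Z=1)$ and $\pi|W|\le q_0(0)$. For every $\eta>0$ and every small enough $\varepsilon$, there is $\kappa>0$ such that, for all large $K$, with posterior probability at least $1-e^{-\kappa K^2}$,*
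$$\bar C_{10}+\bar C_{01}+\bar F_{10}+\big|\bar F_{01}-\pi|W|\big|\le\eta.$$

A group of size $\pi$ with average effect $W$ must contain a mass $\pi|W|$ of harmed subjects. In the first point, therefore, no such group of compliers exists. The failure concerns the average effect on the original binary outcome, and so contradicts the weaker condition of de Chaisemartin (2017) as well.

In the second point, almost no complier or defier is harmed, and a mass close to $\pi|W|$ is helped. Their average effect is positive although $W$ is negative. The following data satisfy both hypotheses strictly, with $\pi=0.2$ and $W=-0.5$.

| | $p_0(y)$ | $q_0(y)$ | $p_1(y)$ | $q_1(y)$ |
|---|---|---|---|---|
| $y=0$ | 0.25 | 0.20 | 0.35 | 0.20 |
| $y=1$ | 0.20 | 0.05 | 0.40 | 0.35 |

### 4.2 Continuous outcomes

To use a uniform prior with a continuous outcome, one must first code it into categories. A *$K$-coding* is a partition of the real line into $K$ Borel sets, which need not be intervals. CD for an outcome implies CD for each of its codings.

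**Theorem 4.2** *Let $Y$ be real-valued, atomless, and not independent of $Z$. Suppose that $0<P(D=1|Z=0)<P(D=1|Z=1)<1$, and that $P(Y\in B,D=d|Z=d)\ge P(Y\in B,D=d|Z=1-d)$ for all $d$ and all Borel sets $B$. If*
$$\pi<\frac{\sqrt5-1}{6}\approx0.206,$$
*then there is $\kappa>0$ such that, for all large $K$, one $K$-coding gives $P_{po}(CD)\le e^{-\kappa K^2}$ and another gives $P_{po}(CD)\ge1-e^{-\kappa K}$.*

This applies to Angrist & Evans (1998), if sample frequencies are taken as the population distribution. Their first stage is about 0.06, their Wald ratio for labor market participation is nonzero, and the testable inequalities hold. Add independent uniform noise on $[0,1)$ to the participation dummy. This changes neither the Wald ratio nor the truth of CD, and the resulting outcome satisfies the hypotheses of the theorem. Depending on how that outcome is coded, the 94% becomes as close to 0% or to 100% as one likes.

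## 5 Concluding comments

For outcomes with many comparable values, counting DGPs supports CD whenever the testable inequalities hold with a factor of three, and no smaller factor gives that guarantee. Below the threshold, the count can be determined by a coding choice with no economic content. This does not show that CD is false in any application. It shows that with a modest first stage, the case for CD should rest on knowledge of how subjects select into treatment.

The exponential bounds are asymptotic, and I have not determined how large $K$ must be for them to matter in practice. I also do not know whether the constant in Theorem 4.2 or the rate in Theorem 3.2 is optimal.

## A Proofs

Throughout, "with high probability" means with probability at least $1-e^{-\kappa K}$ for all large $K$. Both $\kappa>0$ and the meaning of "large" depend only on the constants held fixed.

**Proof of Lemma 2.1**

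Join a source to row $i$ with capacity $F_{i\cdot}$, row $i$ to column $j$ with capacity $C_{ij}$, and column $j$ to a sink with capacity $F_{\cdot j}$. The matrices $g$ are the flows in this network. The cut with rows $R$ on the source side and columns $U$ on the sink side has capacity
$$\sum_{i\notin R}F_{i\cdot}+C(R,U)+\sum_{j\notin U}F_{\cdot j}=F_{\cdot\cdot}-F(R,U)+C(R,U)+F(R^c,U^c).$$
The largest flow equals the smallest cut. QED.

The theorems rely on four lemmas.

**Lemma A.1** *Let $\mathcal P=\{x\in\mathbb R^m_+:Bx=b\}$ be bounded and contain a strictly positive point. Let $r$ be the rank of $B$, and let $X$ be uniform on $\mathcal P$. For $x\in\mathbb R^m$, let $V(x)$ be the $(m-r)$-dimensional volume of $\{v\in\ker B:x+v\ge0\}$. There is a vector $h\ge0$ in the row space of $B$, which I call a rate vector, with the following properties.*

1. *For all $x\in\mathcal P$ and $u\in\mathbb R^m$, $V(x+u)\le V(x)e^{h\cdot u}$ and $h\cdot x=m-r$.*
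2. *For $t\in\mathbb R_+^m$, $P(X\ge t)\le e^{-h\cdot t}$. For $\theta\in[0,1)^m$, $E\exp(\sum_e\theta_eh_eX_e)\le\prod_e(1-\theta_e)^{-1}$.*
3. *For every set $S$ of coordinates, $|S|-r\le\sum_{e\in S}h_eEX_e\le|S|$.*
4. *If $k$ columns of $B$ coincide and the corresponding coordinates sum to at most $s$ on $\mathcal P$, then $h_e\ge(k-1)/s$ for each of them.*
5. *Let $w\in[0,1]^m$ and $Q=\sum_ew_e(h_eX_e-1)$. If $v\ge\sum_e w_e^2$ and $0<s\le v$, then $P(Q\ge s)\le e^{-s^2/(4v)}$. If $0<s\le m$, then $P(Q\le-r-s)\le e^{-s^2/(4m)}$.*

*One can take $h$ invariant under all coordinate permutations that preserve $\mathcal P$.*

**Proof of Lemma A.1**

The function $V$ depends only on $Bx$, is nondecreasing in each coordinate, and is homogeneous of degree $m-r$. It is log-concave by the Brunn-Minkowski inequality. It is positive near the strictly positive point $EX$.

Let $h$ be a supergradient of $\log V$ at $EX$. The supergradients form a convex set that is invariant under the permutations preserving $\mathcal P$, so averaging gives an invariant one. As $V$ is constant along $\ker B$, $h$ lies in the row space of $B$, and the inequality in point 1 holds at every $x\in\mathcal P$. Monotonicity gives $h\ge0$. Homogeneity gives $(m-r)\log s\le(s-1)h\cdot x$ for all $s>0$, which forces $h\cdot x=m-r$.

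For point 2, note that $P(X\ge t)=V(x-t)/V(x)$. Next, write
$$e^{\theta_eh_eX_e}=1+\int_0^\infty\theta_eh_ee^{\theta_eh_et}1\{X_e\ge t\}\,dt.$$
Expanding the product over $e$ and applying the bound on $P(X\ge t)$ to each term gives $\prod_e(1+\theta_e/(1-\theta_e))$ as an upper bound.

Integrating the tail bound for one coordinate gives $h_eEX_e\le1$. These $m$ numbers sum to $m-r$, which proves point 3.

For point 4, merge the $k$ coordinates into their sum $\sigma$. Up to a constant, $V(x)$ is the integral of $\sigma^{k-1}$ over the merged polytope. Adding $t>0$ to $x_e$ yields a merged polytope that contains the translate of the old one by $t$ in the direction of $\sigma$. This multiplies $V$ by at least $(1+t/s)^{k-1}$. Apply point 1 and let $t\to0$.

For point 5, use point 2 with $\theta_e=w_es/(2v)\le1/2$, the bound $-\log(1-\theta)\le\theta+\theta^2$, and Markov's inequality. The lower tail follows from the upper tail for the weights $1-w$, because $\sum_e(h_eX_e-1)=-r$. QED.

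Apply Lemma A.1 to (2.1), where $m=4K^2$ and $r\le4K$. Membership in the row space means that the rates of the four types in cell $(i,j)$ have the form
$$h^C_{ij}=\alpha_i+\beta_j,\quad h^F_{ij}=\gamma_i+\delta_j,\quad h^N_i=\alpha_i+\gamma_i,\quad h^A_j=\beta_j+\delta_j.$$
Therefore,
$$h^C_{ij}+h^F_{ij}=h^N_i+h^A_j,\qquad h^C_{ij}+h^C_{i'j'}=h^C_{ij'}+h^C_{i'j}.\tag{A.1}$$
For $K\ge4$ and each fixed $w\in[0,1]^m$, point 5 with $s=8K^{3/2}$ and $v=m$ gives
$$-10K^{3/2}\le\sum_ew_e(h_eJ_e-1)\le8K^{3/2}\tag{A.2}$$
with probability at least $1-2e^{-4K}$. Since $4^Ke^{-4K}\le e^{-2K}$, this allows a union bound over all pairs $(R,U)$.

**Lemma A.2** *Fix $M\geq 1$ and $\eta\in(0,1)$. There is $\xi>0$ with the following property. Let $X$ be uniform on the nonnegative $K\times K$ matrices with given positive row and column sums. Suppose row $i$ sums to at least $\rho$ and each column $j$ to at least $\sigma_j$, where $\rho$ and the $\sigma_j$ lie in $[1/(MK),M/K]$. Let $\zeta_j=(K/\rho+K/\sigma_j)^{-1}$. Then, with high probability,*
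$$X(i,U)\ge(1-\eta)\sum_{j=1}^K\zeta_j\quad\text{for all }U\text{ with }|U^c|\le\xi K.$$

**Proof of Lemma A.2**

Choose $T>1$, and then $\theta\in(0,1/(2T))$, so that $(1-\theta T)(1-e^{-T})\ge1-\eta/3$. Let $H_j=\min(X_{ij},T\zeta_j)$. For large $K$, split the columns into at most $2/\theta+1$ blocks, each of size at most $\theta K$.

Fix a block, and reveal its variables $H_j$ one at a time. Condition on those preceding column $j$, and subtract them from the corresponding entries of $X$. An entry that was not truncated is now zero, and I delete its cell. An entry that was truncated is only constrained to be nonnegative. The resulting matrix is uniform among matrices with given margins and with some cells of row $i$ deleted. Almost surely, that polytope has a strictly positive point.

Let $S(t)$ be the conditional probability that $X_{ij}\ge t$. Row $i$ has another undeleted cell, so $X_{ij}$ is not constant and $S$ is continuous. Take $t\le T\zeta_j$ with $S(t)>0$, and also subtract $t$ from the sums of row $i$ and column $j$. The new polytope has a strictly positive point. Let $\tilde h$ be a rate vector for it. As $S(t)$ is the ratio of the new volume to the old one, point 1 of Lemma A.1 gives $S(t)\ge\exp(-t\tilde h_{ij})$.

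Since $\zeta_k\le\rho/K$ for all $k$, and $\zeta_j\le\sigma_j/K$, the new sums of row $i$ and column $j$ are at least $(1-\theta T)\rho$ and $(1-\theta T)\sigma_j$. Let $(i,j')$ and $(i',j)$ be undeleted cells with the largest mean in that row and in that column. The cell $(i',j')$ is also undeleted, because deletions occur only in row $i$. Rates are nonnegative and additive in rows and columns, so point 3 gives
$$\tilde h_{ij}\le\tilde h_{ij'}+\tilde h_{i'j}\le\frac{K/\rho+K/\sigma_j}{1-\theta T}=\frac1{(1-\theta T)\zeta_j}.$$
Hence $S(t)\ge\exp(-t/((1-\theta T)\zeta_j))$ whenever $t\le T\zeta_j$ and $S(t)>0$. By continuity, $S$ cannot vanish on $[0,T\zeta_j]$, so the bound holds on that whole interval. Integrating shows that the conditional mean of $H_j$ is at least $(1-\eta/3)\zeta_j$.

Each $H_j$ lies in $[0,TM/K^2]$, and $\sum_j\zeta_j\ge1/(2MK)$. The Azuma-Hoeffding inequality in each block and a union bound over blocks give $\sum_jH_j\ge(1-2\eta/3)\sum_j\zeta_j$ with high probability. Dropping $\xi K$ columns removes at most $\xi TM/K$. Take $\xi=\eta/(6TM^2)$. QED.

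**Lemma A.3** *Fix $M$ and $\xi>0$. Suppose that $p_d(y)>q_d(y)\ge1/(MK)$ for all $d,y$, and that $h^C_{ij}\le MK^2$ for all $i,j$. Suppose also that, with high probability,*

*(a) $F(R,U)-C(R,U)\le20K^{-1/4}$ for all $R,U$;*

*(b) $C(i,U)\ge F_{i\cdot}$ for all $i$ whenever $|U^c|\le\xi K$, and $C(R,j)\ge F_{\cdot j}$ for all $j$ whenever $|R^c|\le\xi K$.*

*Then CD holds with high probability.*

**Proof of Lemma A.3**

If $E_{po}N_{i\cdot}\ge q_0(i)/2$, point 3 of Lemma A.1 gives $h^N_i\le2MK^2$. Otherwise $E_{po}F_{i\cdot}\ge q_0(i)/2$, so $h^F_{ij}\le2MK^2$ for some $j$, and (A.1) gives $h^N_i\le3MK^2$. Likewise $h^A_j\le3MK^2$. By (A.1), $h^F_{ij}\le6MK^2$ for all $i,j$.

By (A.2), with high probability every pair with $|R^c|>\xi K$ and $|U^c|>\xi K$ satisfies
$$F(R^c,U^c)\ge\frac{\xi^2K^2-10K^{3/2}}{6MK^2}>20K^{-1/4}.$$
For those pairs, (a) makes the term in (2.2) negative. For all other pairs, summing (b) gives $C(R,U)\ge F(R,U)$. Thus $\Delta=0$. QED.

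**Lemma A.4** *In the setting of Section 4.1, give each of the four coordinates with $(Y_0,Y_1)=(y,y')$ the weight $\omega_e=\varepsilon^{2-y-y'}$. Let $x^\varepsilon$ be the unique maximizer of $\Phi_\varepsilon(x)=\sum_e\omega_e\log x_e$ over the DGPs compatible with the binary data. For every $\eta>0$ there is $\kappa>0$ such that $P_{po}(\|\bar J-x^\varepsilon\|_\infty>\eta)\le e^{-\kappa K^2}$ for all large $K$.*

**Proof of Lemma A.4**

Each coordinate $\bar J_e$ is the sum of a block of $m_e=K_yK_{y'}$ coordinates of $J$, and $m_e/K_1^2\to\omega_e$. By symmetry, take the rate vector constant on each block, with value $h_e$. Let $x_e=E_{po}\bar J_e$. Point 3 of Lemma A.1 gives $m_e-r\le h_ex_e\le m_e$, and hence $h_e\ge m_e-r$.

Spreading $x^\varepsilon$ evenly within blocks gives a DGP compatible with the labeled data. By point 1,
$$\sum_e(m_e-r)\frac{x^\varepsilon_e}{x_e}\le\sum_eh_ex^\varepsilon_e\le\sum_em_e.$$
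Any limit point $x^*$ of $x$ as $K\to\infty$ is therefore strictly positive and satisfies $\sum_e\omega_e(x^\varepsilon_e/x^*_e-1)\le0$. Since $\log u\le u-1$, this gives $\Phi_\varepsilon(x^\varepsilon)\le\Phi_\varepsilon(x^*)$. Hence $x\to x^\varepsilon$.

For $\lambda\in(0,1)$, point 5 gives $|h_e\bar J_e-m_e|\le r+\lambda K^2$, except with probability at most $2e^{-\lambda^2K^2/16}$. On that event, $|\bar J_e-x_e|\le(2r+\lambda K^2)/(m_e-r)$. Take $\lambda$ small, and use a union bound over the 16 blocks. QED.

**Proof of Theorem 3.2**

*Proof of 1.* Since $\Delta\le1$, assume $K\ge4$. Define
$$z_{ij}=\left(\frac K{2q_0(i)}+\frac K{2q_1(j)}\right)^{-1}.$$
By (2.1), $C_{i\cdot}\ge2q_0(i)$ and $C_{\cdot j}\ge2q_1(j)$. Let $(i,j')$ and $(i',j)$ be the complier cells with the largest mean in row $i$ and in column $j$. Equation (A.1) and point 3 of Lemma A.1 give $h^C_{ij}\le h^C_{ij'}+h^C_{i'j}\le1/z_{ij}$. Point 4 gives $h^N_i\ge(K-1)/q_0(i)$ and $h^A_j\ge(K-1)/q_1(j)$. Using (A.1) again,
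$$z_{ij}h^C_{ij}\le1,\qquad z_{ij}h^F_{ij}\ge1-2/K.\tag{A.3}$$

Let $t=K^{-7/4}$, $w_{ij}=\min(z_{ij}/t,1)$, and $G=\sum_{ij}(z_{ij}-t)^+h^F_{ij}F_{ij}$. By (A.2) and (A.3), except with probability at most $4e^{-2K}$, all pairs $(R,U)$ satisfy
$$\begin{aligned}
C(R,U)&\ge t\sum_{R\times U}w_{ij}h^C_{ij}C_{ij}\ge t\,w(R,U)-10K^{-1/4},\\
(1-2/K)F(R,U)&\le t\sum_{R\times U}w_{ij}h^F_{ij}F_{ij}+G\le t\,w(R,U)+8K^{-1/4}+G.
\end{aligned}$$
On that event,
$$\Delta\le\max_{R,U}\{F(R,U)-C(R,U)\}\le18K^{-1/4}+2/K+G.\tag{A.4}$$
Now $z_{ij}^2\le q_0(i)q_1(j)/K^2$ and $(z-t)^+\le z^2/(4t)$. Therefore $E_{po}G\le1/(4tK^2)=K^{-1/4}/4$, and
$$E_{po}\Delta\le18.25K^{-1/4}+2/K+4e^{-2K}\le20K^{-1/4}.$$

*Proof of 2.* Rescaling the data rescales the polytope and does not affect CD, so I omit the normalizing constant. For both $d$, let $q_d(1)=1$ and $p_d(1)=L$. For $y=2,\dots,K$, let $q_d(y)=1/(8K^2)$ and $p_d(y)=L+1$.

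Condition on all entries of $F$ other than $F_{11}$. Then $F_{11}$ has a density proportional to $(u-t)^{K-1}(v-t)^{K-1}\psi(t)$ on $[0,u]$, for some $1/2\le u\le v$. The first two factors are the volumes available to never takers and always takers. The factor $\psi(t)$ is the volume available to compliers, and is nondecreasing in $t$. The ratio of this density to $(u-t)^{2K-2}$ is nondecreasing, so
$$P_{po}\left(F_{11}\ge\frac1{4K}\right)\ge\left(1-\frac1{2K}\right)^{2K-1}\ge e^{-1}.$$

Given $F$, the matrix $C$ is uniform among matrices with fixed margins. Let $h_{ij}=\alpha_i+\beta_j$ be a rate vector for that polytope. For $i\ne1$, $C_{1\cdot}\le L<C_{i\cdot}$. Exchanging those two row sums preserves the volume, so point 1 of Lemma A.1 gives $(\alpha_1-\alpha_i)(C_{i\cdot}-C_{1\cdot})\ge0$. The same holds for columns, so $h_{11}$ is the largest rate. As $\sum h_{ij}C_{ij}=(K-1)^2$ and $C_{\cdot\cdot}\le K(L+1)$, we get $h_{11}\ge K/(4(L+1))$. By point 2,
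$$P_{po}\left(C_{11}<\frac1{8K}\,\Big|\,F\right)\ge1-e^{-1/(32(L+1))}.$$
With $R=U=\{1\}$, $F(R^c,U^c)\le1/(8K)$. CD therefore fails with probability at least $e^{-1}(1-e^{-1/(32(L+1))})\ge1/(100(L+1))$. QED.

**Proof of Theorem 4.1**

Every DGP compatible with the binary data satisfies $\pi W=(\bar C_{01}-\bar C_{10})-(\bar F_{01}-\bar F_{10})$, that is,
$$\pi|W|-\bar C_{10}=\bar F_{01}-\bar C_{01}-\bar F_{10}.\tag{A.5}$$
The right side is the term of (2.2) in which $R$ consists of the labels of 0 and $U$ of the labels of 1. It is thus at most $\Delta$. By Lemma A.4, it remains to study $x^\varepsilon$. I denote its coordinates by $C_{yy'}$, $F_{yy'}$, $N_{yy'}$, and $A_{yy'}$.

*Proof of 1.* I must show that $C_{10}<\pi|W|$ for all small $\varepsilon$. Suppose instead that $C_{10}\ge\pi|W|$ along a sequence $\varepsilon\to0$. By (A.5),
$$F_{01}\le C_{01}+F_{10}.\tag{A.6}$$
The first-order conditions for $x^\varepsilon$ say that the numbers $h_e=\omega_e/x^\varepsilon_e$ lie in the row space of (2.1). They therefore satisfy (A.1), with
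$$h^N_y=\frac{\varepsilon^{1-y}(1+\varepsilon)}{N_{y\cdot}},\qquad h^A_y=\frac{\varepsilon^{1-y}(1+\varepsilon)}{A_{\cdot y}}.$$

We have $h^C_{10}=\varepsilon/C_{10}\to0$. By (A.1),
$$h^C_{01}=h^C_{11}+h^C_{00}-h^C_{10},\qquad h^F_{10}=h^N_1+h^A_0-h^C_{10}.\tag{A.7}$$
Both are at least $1-o(1)$, so $C_{01}\to0$ and $F_{10}\to0$. By (A.6), $F_{01}\to0$ too.

Next, $C_{00}\ge p_0(0)-q_0(0)-C_{01}$ is bounded away from zero, so $h^C_{00}=O(\varepsilon^2)$. Then $h^F_{00}=h^N_0+h^A_0-h^C_{00}\ge2\varepsilon-O(\varepsilon^2)$, which gives $F_{00}\to0$. Hence $N_{0\cdot}\to q_0(0)$ and $A_{\cdot0}\to q_1(0)$, so $h^N_0\to0$ and $h^A_0\to0$.

Every limit point of $(C_{11},F_{11},N_{1\cdot},A_{\cdot1})$ now satisfies the three linear equations in (4.1). Moreover,
$$\frac1{C_{11}}+\frac1{F_{11}}=(1+\varepsilon)\left(\frac1{N_{1\cdot}}+\frac1{A_{\cdot1}}\right),$$
and $C_{11}$ is bounded away from zero because $p_1(1)>q_1(1)$. Along a subsequence, $F_{11}$ thus tends to zero if and only if $\min(N_{1\cdot},A_{\cdot1})$ does. The linear equations exclude that both happen. Every limit point is therefore positive, and equals $(c,f,n,a)$.

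Equation (A.7) and the identity $h^F_{01}=h^N_0+h^A_1-h^C_{01}$ now yield
$$\frac\varepsilon{C_{01}}\to\frac1c,\qquad\frac\varepsilon{F_{10}}\to\frac1n,\qquad\frac\varepsilon{F_{01}}\to\frac1a-\frac1c.$$
By (A.6), $1/a-1/c\ge1/(c+n)$. This contradicts (4.2).

*Proof of 2.* Let $\Phi_0=\log C_{11}+\log F_{11}+\log N_{11}+\log A_{11}$, viewed as a function of the DGP. For every strictly positive compatible $x$,
$$\Phi_0(x^\varepsilon)\ge\Phi_\varepsilon(x^\varepsilon)\ge\Phi_\varepsilon(x)\to\Phi_0(x).$$
Hence every limit point of $x^\varepsilon$ as $\varepsilon\to0$ maximizes $\Phi_0$ over the compatible DGPs. All of these DGPs satisfy
$$C_{11}+N_{11}\le p_0(1),\quad C_{11}+A_{11}\le p_1(1),\quad F_{11}+N_{11}\le q_0(1).\tag{A.8}$$

The first hypothesis reads $2p_0(1)<p_1(1)+q_0(1)$. Let $(c',f',n',a')$ be positive values of $(C_{11},F_{11},N_{11},A_{11})$ giving equality in (A.8), with $1/c'+1/f'=1/n'+1/a'$. They exist by the intermediate value theorem, as $c'$ ranges over the nonempty interval $(p_0(1)-q_0(1),\min(p_0(1),p_1(1)))$.

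If $c'\ge a'$, then $n'\ge f'$, and so $2p_0(1)\ge p_1(1)+q_0(1)$. Therefore $c'<a'$. The gradient of $\Phi_0$ at this point is the combination of the three constraints in (A.8) with the positive multipliers $1/c'-1/a'$, $1/a'$, and $1/f'$. By strict concavity, this point is the unique maximizer of $\Phi_0$ subject to (A.8).

It extends to a compatible DGP. Set $F_{01}=\pi|W|$, $C_{00}=p_1(0)-q_1(0)$, $N_{00}=q_0(0)-\pi|W|$, $A_{00}=q_1(0)$, and all other coordinates to zero. Consequently, every compatible maximizer of $\Phi_0$ gives equality in (A.8). It has $C_{10}=C_{01}=F_{10}=0$ by (2.1), and $F_{01}=\pi|W|$ by (A.5). QED.

**Proof of Theorem 3.1**

*Proof of 1.* I check the hypotheses of Lemma A.3, with $z_{ij}$ as in the proof of Theorem 3.2. Assumption 2.2 gives $1/(MK^2)\le z_{ij}\le M/K^2$. By (A.3), $h^C_{ij}\le MK^2$. For large $K$ we have $G=0$, so (A.4) gives (a).

For (b), fix $i$ and let $\eta=1/(8M^4)$. Apply point 5 of Lemma A.1 to the defier cells of row $i$, with weights $K^2z_{ij}/M$, $v=K$, and $s=\eta K/(2M^2)$. Together with (A.3), this shows that $F_{i\cdot}\le(1+\eta)z_{i\cdot}$ with high probability.

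Given $F$, the matrix $C$ is uniform among matrices with fixed margins. By (2.1), Lemma A.2 applies with
$$\rho=2q_0(i)+F_{i\cdot},\qquad\sigma_j=2q_1(j).$$
These lie in $[1/(MK),M/K]$ because $\rho\le3q_0(i)\le p_0(i)$ and $\sigma_j\le p_1(j)$. It therefore suffices to show that $F_{i\cdot}\le(1-\eta)\sum_j\zeta_j$.

Since $\zeta_j\ge z_{ij}$, this is immediate when $F_{i\cdot}\le z_{i\cdot}/2$. Otherwise $F_{i\cdot}\ge1/(2MK)$, and
$$1-\frac{z_{ij}}{\zeta_j}=z_{ij}\frac{KF_{i\cdot}}{2q_0(i)\rho}\ge\frac1{2M^4}=4\eta.$$
Then $F_{i\cdot}\le(1+\eta)(1-4\eta)\sum_j\zeta_j\le(1-\eta)\sum_j\zeta_j$. The argument for columns is symmetric, and a union bound over rows and columns gives (b).

*Proof of 2.* For $\tau\in(0,1/2)$, consider the following binary data, divided by $4+3\tau$.

| | $p_0(y)$ | $q_0(y)$ | $p_1(y)$ | $q_1(y)$ |
|---|---|---|---|---|
| $y=0$ | $1+\tau$ | $\tau$ | $4-L+\tau$ | $\tau$ |
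| $y=1$ | $2+\tau$ | $\tau$ | $L$ | $1$ |

They satisfy Assumption 2.1, and $W=(L-3)/3<0$. As $\tau\to0$, the solution of (4.1) tends to $(c,f,n,a)=(L-1,0,0,1)/4$. In the limit, (4.2) becomes $1<2/(L-1)$, which holds because $L<3$.

Fix $\tau$ small enough for (4.2) to hold, and apply Theorem 4.1 with a fixed small $\varepsilon$. Labeling preserves Assumption 2.1. Since $K_0/K$ and $K_1/K$ have positive limits, the labeled data satisfy Assumption 2.2 with an $M$ that does not depend on $K$. QED.

**Proof of Theorem 4.2**

View $\nu=(p_0,q_0,p_1,q_1)$ as a vector measure on the real line. Lyapunov's theorem states that the range of a finite atomless vector measure is convex. In particular, any Borel set can be split into any given finite number of parts with equal $\nu$-measure.

*The first coding.* Solve (4.1) with the total masses $\nu(\mathbb R)$ in place of the cell probabilities at $y=1$. Then $c-f=\pi$, $c+n=p_0(\mathbb R)$, and $c+f+n+a=1$. Replacing $(D,Z)$ by $(1-D,1-Z)$ exchanges $n$ and $a$. It preserves the hypotheses of the theorem and the value of $P_{po}(CD)$ for every coding. I may therefore assume $a\ge n$.

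Suppose (4.2) fails. Then $1/a\ge1/c+1/(c+a)$, so $c^2-ac-a^2\ge0$. With $\varphi=(1+\sqrt5)/2$, this gives $c\ge\varphi a\ge\varphi n$. By (4.1), $1/f\ge(2\varphi-1)/c=\sqrt5/c$. Hence
$$\pi=\frac{c-f}{c+f+n+a}\ge\frac{1-1/\sqrt5}{1+1/\sqrt5+2/\varphi}=\frac{\sqrt5-1}6,$$
a contradiction. Thus (4.2) holds at $\nu(\mathbb R)$. By homogeneity and continuity, it holds in a neighborhood of $\nu(\mathbb R)/2$.

As $Y$ depends on $Z$, some set $B$ has $P(Y\in B|Z=1)<P(Y\in B|Z=0)$. For a small $s>0$, Lyapunov's theorem provides a set $B'$ with
$$\nu(B')=(1-s)\nu(\mathbb R)/2+s\nu(B).$$
The binary outcome $1\{Y\in B'\}$ has $p>q>0$ and $W<0$, and it satisfies (4.2). Split $B'$ into $K_1$ parts of equal $\nu$-measure, and its complement into $K_0$ such parts. The coded data are exactly the labeled data of Theorem 4.1, whose first point gives the result.

*The second coding.* Split the real line into $K$ parts of equal $\nu$-measure. By symmetry, take $h$ constant on each type. Let $\bar c=E_{po}C_{\cdot\cdot}$ and $\bar f=E_{po}F_{\cdot\cdot}=\bar c-\pi$. By point 3 of Lemma A.1, both $h^C\bar c$ and $h^F\bar f$ lie in $[K^2-4K,K^2]$. For $K\ge8$, it follows that $K^2/2\le h^C\le K^2/\pi$. The bounds on $q$ and $h^C$ in Lemma A.3 thus hold for a fixed $M$.

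By (A.2), with high probability and uniformly in $R$ and $U$,
$$C(R,U)=\bar c\,\frac{|R||U|}{K^2}+O(K^{-1/2}),\qquad F(R,U)=\bar f\,\frac{|R||U|}{K^2}+O(K^{-1/2}).$$
This gives (a).

For (b), note that $C(i,U)=F_{i\cdot}+\pi/K-C(i,U^c)$. Point 2 of Lemma A.1, with $\theta_e=1/2$ on the cells concerned, gives
$$P_{po}(C(i,U^c)>\pi/K)\le2^{|U^c|}e^{-\pi K/4}.$$
There are at most $(e/\xi)^{\xi K}$ sets of size at most $\xi K$. For small $\xi$, a union bound over these sets and over $i$ gives the statement for rows, and columns are symmetric. Lemma A.3 concludes. QED.
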